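# Fixed-time stabilization of ladder multi-level quantum systems and its optimal settling time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact stabilization of an eigenstate of a closed $n$-level quantum system by bounded static feedback. We first show that a recently proposed fractional-power law for ladder systems does not give finite-time stability. We then construct a feedback, continuous on the whole state space, that steers every state not orthogonal to the target to the target within one explicit time. Redefining it on the orthogonal states gives global fixed-time stability for Carathéodory solutions. The construction applies whenever constant fields that fix the target make the linearization controllable. This includes every level of a ladder with strictly ordered energies, and for the top level only one field is modulated. Finally, we allow discontinuous feedback and any connected coupling graph with one field per edge. Global fixed-time stabilization is then possible if and only if the intrinsic Hamiltonian has spectral width $\Delta>0$. The infimum of the worst-case settling time over all bounded feedbacks is exactly $\pi/(2\Delta)$.

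## 1 Introduction

Lyapunov control is a standard way to design fields for quantum state preparation [1,2]. It usually gives only asymptotic convergence. Finite-time control asks that the target be reached exactly. Fixed-time control [3] also asks for a bound on the arrival time that is independent of the initial state.

For two-level systems, Kuang, Guan and Dong [4] proposed a fractional-power law. Li et al. [5] and Taslima et al. [6] studied fixed-time and prescribed-time designs. Su, Kuang and Dong [7] extended the law of [4] to $n$-level ladders with $n-1$ feedback fields. Their main theorem asserts global finite-time stability of the last level of a non-degenerate ladder. Their time estimate applies only after a transient of unspecified length.

Multi-level ladders present two difficulties. For $n\ge3$, the linearization at the last level with zero fields is not controllable. In addition, the state space is compact, so continuous feedback cannot stabilize globally [8]. A uniform time bound therefore needs an estimate near the excluded states as well as near the target.

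This paper makes four contributions.

First, we show that the law of [7] is not finite-time stabilizing, for any $n\ge2$ and any gains and exponents (Proposition 1). A different controller is needed.

Second, under a controllability condition on the linearization at constant fields, we give a continuous feedback with an explicit settling time, valid for all states not orthogonal to the target. A change on the orthogonal states makes the result global for Carathéodory solutions (Theorems 2 and 3). The condition holds, with arbitrarily small fields, for every level of a strictly ordered ladder and for a large class of other coupling graphs (Corollary 4).

Third, for possibly discontinuous feedback, we prove a sharp form of the statement in [7] on every connected coupling graph with one field per edge (Theorem 5). Finite time is improved to fixed time, non-degeneracy is replaced by the necessary and sufficient condition $\Delta>0$, and the optimal settling time is computed.

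Lastly, we give two limits on continuous feedback with unique forward solutions (Proposition 6). Our domain of attraction cannot be enlarged. On that domain the worst-case time for a coupling graph is at least $\pi/\Delta$, twice the discontinuous optimum.

Several ingredients are known. The damping law used at intermediate distances, and its relation to the linearization, are as in Mirrahimi, Rouchon and Turinici [1]. Beauchard et al. [2] used a bias field to restore linear controllability. Both papers concern asymptotic convergence. Near the target we use Korobov's controllability function [9], also known as an implicit Lyapunov function [10], with exponentially weighted Gramians [11]. The main new element of the design is a companion function near the orthogonal states, which makes the time bound uniform.

For Theorem 5, the closest feedback result is that of Ancona and Bressan [12], who reach a small ball in nearly minimal time. We adapt their penalized value function and combine it with Krylov's selection method [13] to reach the target exactly. Computing minimal times modulo fast rotations is an idea of Khaneja, Brockett and Glaser [14]; see also [15,16].

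## 2 System Model and Control Problem

Let $n\ge2$ and $\hbar=1$. We consider

$$i\dot\psi=\Big(H_0+\sum_{j=1}^r u_jH_j\Big)\psi,\qquad \psi\in\mathbb C^n,\quad |\psi|=1, \tag{1}$$

with Hermitian matrices $H_j$ and real fields $u_j$. Vectors that differ by a phase are identified, so the state space is $\mathcal P=\mathbb{CP}^{n-1}$. The target is $\psi_f=e_n$. We put

$$\Sigma=\{\psi_n=0\},\qquad \Omega=\mathcal P\setminus\Sigma .$$

We call (1) a *network* if the fields are indexed by the edges $j=\{p,q\}$, $p<q$, of a connected graph on $\{1,\dots,n\}$, and

$$H_0=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad H_j=iX_j,\qquad X_j=e_qe_p^T-e_pe_q^T. \tag{2}$$

Its spectral width is $\Delta=\max_p\lambda_p-\min_p\lambda_p$. Any level can be made the target by relabelling. A *ladder* is a network whose graph is a path. It is *ordered* if the energies are strictly monotone along the path. The model of [7] is the path $1,2,\dots,n$.

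A feedback is a map $u:\mathcal P\to\mathbb R^r$. As in [4,7], no measurement back-action is modelled. Solutions are understood in the Carathéodory sense: they are absolutely continuous and satisfy (1) almost everywhere.

The target is *fixed-time stable on $D\subset\mathcal P$ with time $T$* if it is Lyapunov stable, a solution on $[0,\infty)$ starts from every point of $D$, and every solution starting in $D$ equals $\psi_f$ for $t\ge T$. It is *globally* fixed-time stable if $D=\mathcal P$. Our task is to obtain this property with bounded feedback.

Write $\psi_j=r_je^{i\phi_j}$ and $\operatorname{sig}(x)^\alpha=\operatorname{sign}(x)|x|^\alpha$. The law of [7] is

$$u_j=k_j\operatorname{sig}\big(r_j\cos(\phi_{j+1}-\phi_j)\big)^{\alpha_j},\qquad k_j>0,\quad 0<\alpha_j<1. \tag{3}$$

**Proposition 1.** *On the path $1,\dots,n$, the closed loop under (3) has solutions that start arbitrarily close to $\psi_f$ and never reach it.*

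**Proof.** If $\psi_1=\dots=\psi_{n-2}=0$, then $u_1=\dots=u_{n-2}=0$. So there are solutions on which these components stay zero. Put $\zeta=\psi_{n-1}/\psi_n=x+iy$, $\omega=\lambda_n-\lambda_{n-1}$, $k=k_{n-1}$ and $\alpha=\alpha_{n-1}$. Then

$$\dot x=-\omega y-u(1+x^2-y^2),\qquad \dot y=\omega x-2uxy,\qquad u=k\operatorname{sig}\Big(\frac{x}{\sqrt{1+|\zeta|^2}}\Big)^\alpha ,$$

and $|\zeta|$ is non-increasing. If $|\zeta|$ is small and $|x|=|y|>0$, then

$$\tfrac12\tfrac{d}{dt}(x^2-y^2)=-2\omega xy-ux(1-2y^2)\le2|\omega|x^2-\tfrac k4|x|^{1+\alpha}<0 .$$

Hence a solution with $|\zeta(0)|$ small and $|x(0)|<|y(0)|$ satisfies $|x|<|y|$ as long as $\zeta\ne0$. During that time $|\dot y|\le(|\omega|+2k)|y|$, so $y$ never vanishes. ∎

Thus Theorem 3 of [7] does not hold as stated, and neither does its two-level case in [4]. In both proofs the factor $|\cos(\phi_n-\phi_{n-1})|^{1+\alpha}$ is treated as if it were bounded below. The same phenomenon is known for oscillators with sublinear friction [17,18].

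## 3 Fixed-Time Controller Design

We return to the general system (1). Choose $c\in\mathbb R^r$ such that $H_c=H_0+\sum_jc_jH_j$ satisfies $H_ce_n=\lambda e_n$, and write $u=c+v$. In the splitting $\psi=(\xi,\psi_n)$,

$$H_c=\begin{pmatrix}J+\lambda I&0\\0&\lambda\end{pmatrix},\qquad -i\sum_jv_jH_j=\begin{pmatrix}-C_0(v)&-Bv\\(Bv)^\dagger&i\kappa(v)\end{pmatrix}.$$

On $\Omega$ we use the coordinate $z=\xi/\psi_n\in\mathbb C^{n-1}$. It satisfies

$$\dot z=Az-Bv-C(v)z-\ell z,\qquad \ell=(Bv)^\dagger z, \tag{4}$$

where $A=-iJ$ and $C(v)=C_0(v)+i\kappa(v)I$ are skew-Hermitian. We rescale the fields so that $|Bv|\le|v|$ and $\|C(v)\|\le|v|$. Networks already satisfy these bounds.

We regard $\mathbb C^{n-1}$ as a real Euclidean space with $\langle p,q\rangle=\operatorname{Re}p^\dagger q$, and $*$ denotes the real adjoint. Our assumption is

**(O)** if $B^*e^{At}z=0$ for all $t$, then $z=0$.

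Since $A^*=-A$, this is equivalent to controllability of the linearization of (4).

Put $M=A-BB^*$. Since $M+M^*=-2BB^*$, condition (O) and LaSalle's principle show that $M$ is Hurwitz. Fix $\nu>0$ such that all eigenvalues of $M$ have real part at most $-\nu$. Necessarily $\nu\le1$. For a prescribed amplitude $\delta>0$, define

$$N=4(n-1)^2,\qquad L=\frac N\nu,\qquad \rho=\min\Big\{\frac1{10L},\frac\delta2\Big\},\qquad g(\gamma)=\Big(1+\frac\gamma\nu\Big)^{-N}. \tag{5}$$

Then $L\ge N\ge4$ and $\rho\le1/40$. For $\gamma\ge0$, let

$$G_\gamma^+=2\int_0^\infty e^{-2\gamma t}e^{M^*t}BB^*e^{Mt}\,dt,\qquad G_\gamma^-=2\int_0^\infty e^{-2\gamma t}e^{Mt}BB^*e^{M^*t}\,dt .$$

By Lemma A.1 in the Appendix, $G=G^\pm_\gamma$ satisfies

$$G_0^\pm=I,\qquad 0\le-\partial_\gamma G\le\frac N{\nu+\gamma}G,\qquad gI\le G\le I,\qquad \|I-G\|\le L\gamma, \tag{6}$$

$$\pm\langle Ap,Gp\rangle=\gamma\langle p,Gp\rangle-B^*p\cdot B^*(I-G)p\quad\text{for all }p. \tag{7}$$

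We use two families of functions, both equal to $|z|^2$ at $\gamma=0$:

$$W_\gamma(z)=\langle z,(G^+_\gamma)^{-1}z\rangle,\qquad U_\gamma(z)=\min_{s\in\mathbb R}\big\langle(1+is)z,\,G^-_\gamma(1+is)z\big\rangle .$$

To each $z\neq0$ we attach a number $\gamma\ge0$, a matrix $G$ and a vector $p$.

- *Inner region* $0<|z|\le\rho$. Here $\gamma$ solves $W_\gamma(z)=\rho^2g(\gamma)^3$, $G=G^+_\gamma$, and $p=G^{-1}z$.
- *Middle region* $\rho\le|z|\le1/\rho$. Here $\gamma=0$, $G=I$, and $p=z$.
- *Outer region* $|z|\ge1/\rho$. Here $\gamma$ solves $U_\gamma(z)=\rho^{-2}g(\gamma)^{-3}$, $G=G^-_\gamma$, and $p=(1+is)z$ with the minimizing $s$.

In all three regions put

$$V=\langle p,Gp\rangle,\qquad d=(I-G)p,\qquad y=|B^*p|/\sqrt V .$$

The Lyapunov function is $V$, with $V(0)=0$. The controller is

$$v=\begin{cases}B^*(p+d)&\text{in the inner region},\\ \rho\,B^*z/|z|&\text{in the middle region},\\ B^*(p+d)/V&\text{in the outer region},\\ 0&\text{at }\psi_f\text{ and on }\Sigma .\end{cases} \tag{8}$$

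**Theorem 2.** *Assume (O). The feedback (8) is well defined, continuous on $\mathcal P$, locally Lipschitz on $\Omega\setminus\{\psi_f\}$, and satisfies $|v|\le\delta$. From every initial state in $\Omega$, the system (1) with $u=c+v$ has a unique forward solution. This solution is continuously differentiable and stays in $\Omega$, and $V$ is non-increasing along it. Moreover,*

$$\pm\dot\gamma\ge\frac{(\nu+\gamma)(\gamma+2y^2)}{4N}, \tag{9}$$

*with sign $+$ for $0<|z|<\rho$ and sign $-$ for $|z|>1/\rho$. In the middle region,*

$$\tfrac d{dt}\arctan|z|=-\rho y^2. \tag{10}$$

**Proof.** *Step 1: regularity.* For $z\ne0$, the minimizer $s$ is unique and smooth in $(\gamma,z)$, because it minimizes a strictly convex quadratic. Derivatives of $U$ can therefore be computed with $s$ frozen. By (6),

$$\partial_\gamma\log(W_\gamma g^{-3})\quad\text{and}\quad-\partial_\gamma\log(U_\gamma g^3)\quad\text{lie in}\quad\Big[\frac{3N}{\nu+\gamma},\frac{4N}{\nu+\gamma}\Big]. \tag{11}$$

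So each equation for $\gamma$ has exactly one root $\gamma\ge0$. The root is smooth up to the boundary of its region and vanishes exactly on that boundary. The formulas for $V$ and $v$ agree on $|z|=\rho^{\pm1}$. Hence both are locally Lipschitz for $z\ne0$.

From (6) we obtain

$$V\le|p|^2\le V/g,\qquad |d|\le\min\{1,L\gamma\}\,|p|, \tag{12}$$

$$gV\le|z|^2\le V\ \ \text{(inner)},\qquad V\le|z|^2\le V/g\ \ \text{(outer)}. \tag{13}$$

It follows that $|v|\le2\rho g(\gamma)$ in the inner and outer regions. In the middle region $|v|\le\rho$. By (13) and the equations for $\gamma$, we have $g(\gamma)\to0$ when $z\to0$ and when $|z|\to\infty$. Thus $v$ is continuous on $\mathcal P$, and $V$ is continuous, positive definite and proper on $\mathbb C^{n-1}$.

*Step 2: the inner region.* Let $\mathcal D$ be the derivative of $W_\gamma(z)$ along (4) with $\gamma$ frozen, so that $\mathcal D=2\langle p,\dot z\rangle$. Since $z=Gp$, equations (7) and (8) give

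$$2\langle p,Az-Bv\rangle=-2\gamma V-2|B^*p|^2 .$$

For the other terms we use $z=p-d$, $\langle p,C(v)p\rangle=\langle p,ip\rangle=0$, and

$$\operatorname{Re}\ell=v\cdot B^*z=|B^*p|^2-|B^*d|^2\ge-|d|^2 .$$

Since $|v|\le2|p|$ and $|z|\le|p|\le1$, we get

$$\begin{aligned}-2\langle p,C(v)z+\ell z\rangle&=2\langle p,C(v)d\rangle-2V\operatorname{Re}\ell+2\langle p,id\rangle\operatorname{Im}\ell\\&\le(4+2+4)|p|^2|d|\le10L\gamma|p|^3 .\end{aligned}$$

Finally, $|p|^3\le(V/g)^{3/2}=\rho V$ and $10L\rho\le1$. Hence

$$\mathcal D\le-(\gamma+2y^2)V. \tag{14}$$

*Step 3: the outer region.* Now let $\mathcal D=2\langle(1+is)\dot z,Gp\rangle$, the derivative of $U_\gamma(z)$ with $\gamma$ frozen. Minimality in $s$ means $\langle iz,Gp\rangle=0$. This implies

$$\langle\zeta z,Gp\rangle=V\operatorname{Re}\zeta\quad(\zeta\in\mathbb C),\qquad |s||z|\le|d|. \tag{15}$$

The second relation follows from $s|z|^2=\langle iz,p\rangle=\langle iz,d\rangle$.

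The maps $A$ and $C(v)$ are complex linear, and $(1+is)\ell=(Bv)^\dagger p$. By (7), (8) and (15), the terms $Az$ and $-\ell z$ together contribute

$$2\langle Ap,Gp\rangle-2V\,v\cdot B^*p=-2\gamma V-2|B^*p|^2 .$$

Since $|v|\le2|p|/V$, the term $-C(v)z$ contributes

$$2\langle C(v)p,d\rangle\le4|p|^2|d|/V .$$

Since $|Gp|^2\le V\le|z|^2$, the term $-Bv$ contributes

$$-\frac2V\big(|B^*p|^2-|B^*d|^2\big)-2s\langle iBv,Gp\rangle\le\frac{2|d|^2+4|p||d|}V .$$

Because $|p|\ge1$, the last two contributions sum to at most

$$10L\gamma|p|^3/V\le10L\gamma V^{1/2}g^{-3/2}=10L\rho\gamma V\le\gamma V .$$

So (14) holds in the outer region too.

*Step 4: conclusion.* Differentiating the equations for $\gamma$ and using (11) and (14) gives (9). In the middle region, $\frac d{dt}|z|^2=-2(1+|z|^2)\,v\cdot B^*z$, which is (10).

Thus $V$ is non-increasing on every time interval on which it avoids the values $0$, $\rho^2$ and $\rho^{-2}$. By continuity it is non-increasing throughout. Solutions exist because $v$ is continuous. They cannot leave $\Omega$, because $V$ is proper, and they cannot leave $z=0$. Elsewhere in $\Omega$ the vector field is locally Lipschitz, so they are unique. ∎

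## 4 Fixed-Time Stability Analysis

### 4.1 Fixed-time Stability

We define a second feedback $\tilde v$, equal to $v$ on $\Omega$. At $\psi\in\Sigma$, let $j$ be the first index with $(H_j\psi)_n\neq0$, set $\tilde v_j=\delta$, and set the other components to zero. If there is no such index, set $\tilde v=0$.

**Theorem 3.** *Assume (O), and let $T_f=60L^2/\rho$, with $L$ and $\rho$ as in (5).*

*(a) Under the continuous feedback $u=c+v$, the target is fixed-time stable on $\Omega$ with time $T_f$.*

*(b) Under $u=c+\tilde v$, the target is globally fixed-time stable with time $T_f$.*

**Proof.** Lyapunov stability follows from Theorem 2. Put $\gamma_1=1/(2L)$. Since $V$ is non-increasing, a solution in $\Omega$ visits the following zones in this order, possibly omitting some:

1. the part of the outer region where $\gamma>\gamma_1$;
2. the central zone $\{z\ne0:\gamma\le\gamma_1\}$;
3. the part of the inner region where $\gamma>\gamma_1$.

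*Step 1: the first and last zones.* By (9), $\gamma$ is monotone there and $|\dot\gamma|\ge\gamma^2/(4N)$. The time spent in each of these zones is therefore at most $4N/\gamma_1\le8L^2$.

*Step 2: the central zone.* Here $g\ge1-L\gamma\ge\frac12$. Put $\hat z=z/|z|$ and $h=\frac{d}{dt}\hat z-M\hat z$. By (4),

$$|h|\le|B^*\hat z|+|v|\big(|z|^{-1}+1+|z|\big).$$

In the middle region $|v|=\rho y$, so $|h|\le3y$.

In the other two regions $|p-z|\le|d|$, by $z=p-d$ and by (15) respectively. The bracket is at most $2/|z|$ in the inner region and at most $2|z|$ in the outer region. With (12) and (13), both cases give

$$|h|\le\frac{3(|B^*p|+|d|)}{\sqrt{gV}}\le3\Big(\frac y{\sqrt g}+\frac{L\gamma}g\Big)\le6(y+L\gamma).$$

Let $Q$ solve $M^*Q+QM=-I$. Lemma A.1 gives $0\le Q\le\frac L2I$. Therefore, throughout the central zone,

$$\frac d{dt}\langle\hat z,Q\hat z\rangle\le-1+6Ly+6L^2\gamma\le-\frac12+9L^2(\gamma+2y^2). \tag{16}$$

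By (9), the integral of $\gamma+2y^2$ over the inner part of the zone is at most $4L\gamma_1=2$. The same holds for the outer part. By (10), its integral over the middle region is at most $\pi/\rho$. Integrating (16), the time spent in the central zone is at most $L+18L^2(4+\pi/\rho)$.

The total time before reaching $z=0$ is thus at most $89L^2+18\pi L^2/\rho$. Since $\rho\le1/40$, this is less than $T_f$. This proves (a).

*Step 3: existence of solutions from $\Sigma$.* Approximate $\psi^0\in\Sigma$ by initial states in $\Omega$. By the Arzelà–Ascoli theorem, a subsequence of the corresponding solutions converges locally uniformly to a solution of the continuous closed loop starting at $\psi^0$.

By (9), an approximating solution that is in the outer region at time $t>0$ has $\gamma\le4N/t$. By (13), all of them satisfy $|z(t)|\le\rho^{-1}g(4N/t)^{-2}$. So the limit lies in $\Omega$ for all $t>0$. It is therefore also a solution under $c+\tilde v$.

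*Step 4: every solution leaves $\Sigma$ at once.* Since $\Omega$ is forward invariant, a solution under $c+\tilde v$ that starts in $\Sigma$ lies in $\Sigma$ exactly on an initial interval. Suppose this interval has positive length. Almost everywhere on it,

$$0=i\dot\psi_n=\sum_j\tilde v_j(H_j\psi)_n .$$

By the definition of $\tilde v$, this forces $(H_j\psi)_n=0$ for every $j$, and $\tilde v=0$. Hence $\xi(t)=e^{-i\lambda t}e^{At}\xi(0)$ and $B^*e^{At}\xi(0)=0$ on the interval. Analyticity and (O) give $\xi(0)=0$, contradicting $|\psi|=1$.

So the solution is in $\Omega$ for all $t>0$. Applying (a) at times tending to zero proves (b). ∎

In (b), solutions starting on $\Sigma$ need not be unique. The statement does not extend to Filippov solutions, which ignore the values of the feedback on the null set $\Sigma$.

We now verify (O). Given a spanning tree of a network, its *branches* are the components left after deleting the target vertex.

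**Corollary 4.** *Consider a network with distinct energies. Suppose it has a spanning tree in which no branch consists of exactly two levels $p,q$ with $\lambda_p+\lambda_q=2\lambda_n$. Then for every $K>0$, Theorem 3 applies with $|u_j|\le K$ for all $j$. Only the fields on tree edges at the target depend on the state.*

*In particular, this holds for every level of an ordered ladder. There one may give the remaining fields any common value $c_0$ with $0<c_0<\frac12\min_{p\ne n}|\lambda_p-\lambda_n|$ and $c_0\le K$. For the top level, one field is modulated and the other $n-2$ are constant.*

**Proof.** Switch off the fields outside the tree. Take $c_j=0$ on the edges at the target, and take $\delta=K$. Then $J$ has one block for each branch. The nontrivial components of $B^*z$ are $\pm\operatorname{Re}z_l$, where $l$ runs over the neighbours of the target, one in each branch.

Suppose that in each block

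- (i) the eigenvalues $\mu_k$ are simple and $\mu_k+\mu_{k'}\neq0$ for all $k,k'$;
- (ii) every eigenvector has a nonzero component at $l$.

Then the functions $e^{\pm i\mu_kt}$ of a block are linearly independent. Expanding $\operatorname{Re}(e^{-iJt}z)_l=0$ in these functions gives (O).

For an ordered ladder, each block is tridiagonal with nonzero off-diagonal entries. So its eigenvalues are simple and (ii) holds. It is definite by Gershgorin's theorem, which gives (i).

In general, put $c_j=\varepsilon a_j$ on the edges inside the branches, with all $a_j\ne0$. Let $\omega_p=\lambda_p-\lambda_n\neq0$. For small $\varepsilon$ the eigenvalues are simple, and

$$\mu_p=\omega_p+\varepsilon^2\sum_{q\sim p}\frac{a_{\{p,q\}}^2}{\omega_p-\omega_q}+O(\varepsilon^3),$$

where the sum is over neighbours in the branch.

Consider the eigenvector near $e_p$. By induction on $m$ in the eigenvalue equation, its component at a vertex at distance $m$ from $p$ has exact order $\varepsilon^m$. Indeed, such a vertex has exactly one neighbour at distance $m-1$. This gives (ii).

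Suppose $\omega_p+\omega_q=0$ within a branch. By hypothesis, some edge of that branch has exactly one endpoint in $\{p,q\}$. So the coefficient of $\varepsilon^2$ in $\mu_p+\mu_q$ is a nonzero polynomial in $a$. Choose $a$ outside the zero sets of these finitely many polynomials. Then (i) holds for all small $\varepsilon\neq0$. ∎

The constant fields remain on at the target, but they do not act on it.

### 4.2 Optimal Settling Time

For a network, let $T_K(\psi)$ be the infimum of the times in which open-loop fields with $|u_j|\le K$ steer $\psi$ to $\psi_f$. Define

$$\theta(\psi)=\arccos\Big|\sum_{p=1}^n\psi_p^2\Big|\in[0,\pi/2].$$

**Theorem 5.** *Consider any network, with repeated energies allowed. If $\Delta=0$, no feedback stabilizes the target globally. If $\Delta>0$, the following hold.*

*(a) For every $K>0$, the function $T_K$ is bounded. For every $\eta\in(0,1)$ there is a feedback, possibly discontinuous, with $|u_j|\le K$, that makes the target globally fixed-time stable. Every solution starting at $\psi$ reaches the target by time $(1+\eta)T_K(\psi)$.*

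*(b) $T_K\ge\theta/\Delta$, and $T_K\to\theta/\Delta$ uniformly on $\mathcal P$ as $K\to\infty$.*

*Consequently, global fixed-time stability with time $T$ is achieved by some bounded feedback if $T>\pi/(2\Delta)$, and by none if $T<\pi/(2\Delta)$.*

**Proof.** Write (1) as $\dot x=f(x,u)$ on $\mathcal P$, with $u\in\mathcal U=[-K,K]^r$. Let $\operatorname{dist}$ be the Fubini–Study distance. We use two facts. Every open-loop control acts by isometries. Also, the trajectories from a given point form a compact set for locally uniform convergence, since $f$ is affine in $u$ and $\mathcal U$ is compact and convex.

*Step 1: the lower bound.* Choose the phase of $\psi$ so that $\psi^T\psi\ge0$. Then

$$\psi=\cos(\theta/2)\,a+i\sin(\theta/2)\,b \tag{17}$$

with real orthonormal vectors $a,b$. The $X_j$ are antisymmetric, so $\frac d{dt}\psi^T\psi=-2i\psi^TH_0\psi$ for every control. For $0<\theta<\pi/2$ this gives $\dot\theta=-2a^TH_0b$.

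Since $a\perp b$, we may subtract the midpoint of the spectrum from $H_0$ and obtain $|a^TH_0b|\le\Delta/2$. By continuity, along every trajectory,

$$|\theta(\psi(t))-\theta(\psi(t'))|\le\Delta|t-t'|. \tag{18}$$

As $\theta(\psi_f)=0$, this proves the assertion for $\Delta=0$ and the inequality in (b). From now on $\Delta>0$.

*Step 2: $T_K$ is finite and continuous.* The graph is connected, so the $X_j$ generate $\mathfrak{so}(n)$. The traceless real symmetric matrices form an irreducible $\mathfrak{so}(n)$-module. Hence $iH_0$ and the $X_j$ generate $\mathfrak{su}(n)$ modulo scalars.

Conjugation by a diagonal matrix with entries $\pm1$ fixes $H_0$ and sends each $X_j$ to $\pm X_j$. A bracket containing each $X_j$ an even number of times is fixed by all these conjugations. It is therefore diagonal, and its vector field on $\mathcal P$ vanishes at $\psi_f$. Lemma A.2, applied to the time-reversed system, shows that

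$$\sigma_K(\epsilon):=\sup\{T_K(x):\operatorname{dist}(x,\psi_f)\le\epsilon\}\to0\quad\text{as }\epsilon\to0 .$$

The closure of the set of propagators in $PU(n)$ is a compact semigroup, hence a group. Its Lie algebra is all of $\mathfrak{su}(n)$. So every state can be steered arbitrarily close to $\psi_f$, and $T_K$ is finite.

By the isometry property, $T_K(x)\le T_K(x')+\sigma_K(\operatorname{dist}(x,x'))$. Thus $T_K$ is continuous and bounded. It is positive off the target, because speeds are bounded.

*Step 3: the limit in (b).* Let $e_-$ and $e_+$ be levels of lowest and highest energy. Given $\psi$, put $\tau=\theta(\psi)/\Delta$ and

$$\chi_\pm=e^{i\tau H_0}(e_+\pm e_-)/\sqrt2 .$$

Then $\theta(\chi_\pm)=\theta(\psi)$. By (17), a real orthogonal matrix maps $\psi$ to $\chi_+$ in $\mathcal P$. Composing with the reflection of $e_-$ if necessary, we obtain an element of $SO(n)$ that maps $\psi$ to $\chi_+$ or $\chi_-$. Free evolution for time $\tau$ then gives a real vector. A second element of $SO(n)$ maps that vector to $e_n$.

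By Givens elimination and connectedness, every element of $SO(n)$ is a product of a bounded number of factors $e^{sX_j}$ with $|s|\le\pi$. A pulse of amplitude $K$ realizes such a factor in time at most $\pi/K$, with error at most $\pi\|H_0\|/K$. Hence for $K\ge1$,

$$T_K(\psi)\le\theta(\psi)/\Delta+C_1/K+\sigma_1(C_1/K),$$

with $C_1$ independent of $\psi$ and $K$. This proves (b).

*Step 4: a locally Lipschitz substitute for $T_K$.* Fix $K$. For $m\ge0$, put $\varepsilon_m=\eta8^{-m}$ and $a_m=1+\eta(1-2^{-m})$. By Step 2, we can choose $\Lambda_m>0$ such that

$$2T_K(x)<\varepsilon_m+\Lambda_m\operatorname{dist}(x,\psi_f)\quad\text{for all }x. \tag{19}$$

Define

$$Y_m(x)=\min\big\{t+\varepsilon_m+\Lambda_m\operatorname{dist}(x(t),\psi_f)\big\},\qquad Y=\inf_m a_mY_m ,$$

where the minimum is over $t\ge0$ and trajectories from $x$. By the isometry property, $Y_m$ is $\Lambda_m$-Lipschitz. Also $T_K\le Y_m\le T_K+\varepsilon_m$, so

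$$T_K\le Y\le(1+\eta)T_K. \tag{20}$$

Furthermore,

$$a_{m+1}Y_{m+1}-a_mY_m\ge\eta\big(2^{-m-1}T_K-2\cdot8^{-m}\big),$$

which is positive when $T_K>4^{1-m}$. So near each $x\ne\psi_f$, the infimum is a minimum over finitely many indices. Thus $Y$ is locally Lipschitz off the target. By (20) it is continuous and positive definite on $\mathcal P$.

*Step 5: trajectories along which $Y$ decreases.* Let $x\ne\psi_f$, and take $m$, $t$ and $x(\cdot)$ attaining $Y(x)$. By (19) and (20), $t>0$. For $0\le s\le t$,

$$Y(x(s))\le a_m(Y_m(x)-s)\le Y(x)-s .$$

Consider the set of $\tau\in[0,Y(x)]$ for which some trajectory from $x$ satisfies $Y(x(\tau))\le Y(x)-\tau$. It contains $0$ and is closed by compactness. It also contains a right neighbourhood of each of its points below $Y(x)$, by the last inequality or by resting at $\psi_f$. So it is the whole interval.

Concatenate such trajectories over time steps of length $2^{-k}$, resting at the target once it is reached, and let $k\to\infty$. A limit trajectory satisfies

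$$Y(x(t))\le\max\{Y(x(s))-(t-s),\,0\}\qquad(0\le s\le t). \tag{21}$$

Let $S(x)$ be the set of trajectories on $[0,\infty)$ from $x$ that satisfy (21). These sets are nonempty and compact. The family is closed under time shifts and under concatenation.

*Step 6: selection of a semiflow.* We use the method of [13]. Enumerate the functionals $\int_0^\infty e^{-kt}\varphi(x(t))\,dt$, where $k$ is a positive integer and $\varphi$ is the real or imaginary part of an entry of $\psi\psi^\dagger$. Replace each $S(x)$ successively by the set of minimizers of the next functional.

Each replacement preserves the properties listed after (21). Indeed, the tail of a minimizer is a minimizer, since otherwise concatenation would lower the value. Replacing that tail by another minimizer leaves the value unchanged.

The intersection of these nested compact sets is nonempty. It is a single trajectory $t\mapsto\Phi_t(x)$, because a bounded continuous function is determined by its Laplace transform at the positive integers. Closure under shifts gives $\Phi_{t+s}=\Phi_t\circ\Phi_s$.

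*Step 7: the feedback.* For each $x$, choose $h_k\downarrow0$ such that $(\Phi_{h_k}(x)-x)/h_k$ converges in a chart. Its limit $F(x)$ belongs to the compact convex set $f(x,\mathcal U)$. Let $u(x)$ be the control of least norm in $\mathcal U$ with $f(x,u(x))=F(x)$. This control is a Borel function of the pair $(x,F(x))$, so it is measurable in time along any solution.

By the semiflow property, the derivative of $t\mapsto\Phi_t(x)$ equals $F(\Phi_t(x))$ wherever it exists. So a closed-loop solution starts from every point.

Now let $x(\cdot)$ be any closed-loop solution. At almost every $t$ with $x(t)\ne\psi_f$, the function $Y\circ x$ is differentiable and $\dot x(t)=F(x(t))$. For the sequence $h_k$ chosen at $x(t)$, we then have $\operatorname{dist}(x(t+h_k),\Phi_{h_k}(x(t)))=o(h_k)$. Since $Y$ is locally Lipschitz, (21) gives

$$\frac d{dt}Y(x(t))=\lim_{k\to\infty}\frac{Y(\Phi_{h_k}(x(t)))-Y(x(t))}{h_k}\le-1 .$$

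Hence the target is Lyapunov stable, is reached by time $Y(x(0))$, and is never left. With (20), this proves (a). The last assertion follows from (a), (b) and $\max\theta=\pi/2$. ∎

### 4.3 Limits of Continuous Feedback

Part (a) below is the argument of [8], applied to projective lines.

**Proposition 6.** *Let a feedback be continuous on an open set $D\ni\psi_f$. Suppose that $\psi_f$ is Lyapunov stable, and that forward solutions from $D$ are unique, stay in $D$ and converge to $\psi_f$.*

*(a) $D$ contains no complex projective line. In particular, $D$ cannot strictly contain $\Omega$.*

*(b) If the system is a network with $\Delta>0$, $D=\Omega$, and all solutions from $\Omega$ reach $\psi_f$ by time $T$, then $T\ge\pi/\Delta$.*

**Proof.** By forward uniqueness, solutions depend continuously on the initial state.

(a) Compact subsets of $D$ are attracted uniformly. A line in $D$ would thus be deformed into a small ball. This is impossible, since a line generates $H_2(\mathcal P;\mathbb Z)$. For the second claim, note that the line through $\psi_f$ and a point of $\Sigma$ meets $\Sigma$ only at that point.

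(b) On $\Omega$, the function $1+z^Tz=\psi^T\psi/\psi_n^2$ vanishes exactly where $\theta=\pi/2$. Along the loop $z=Re^{i\phi}e_1$ with $R>1$, it winds twice around zero. The flow contracts this loop to $z=0$ within $\Omega$. So some solution starting on the loop passes through $\theta=\pi/2$ before reaching the target.

On the loop, $\theta\le\theta_R:=\arccos\frac{R^2-1}{R^2+1}$. By (18), $T\ge(\pi-\theta_R)/\Delta$. Let $R\to\infty$. ∎

## 5 An Example

We evaluate the results analytically for the three-level rubidium ladder of [7]. Here $H_0=\operatorname{diag}(0,1,2)$ and $\Delta=2$.

Hold $u_1=1$ and modulate only $u_2$. Then

$$J=\begin{pmatrix}-2&-i\\ i&-1\end{pmatrix}$$

is negative definite with nonzero off-diagonal entries, so (O) holds as in Corollary 4. The characteristic polynomial of $M$ is $s^4+s^3+7s^2+5s+1$. The Routh–Hurwitz test shows that $\nu=1/8$ is admissible, which gives $L=128$. For $\delta\ge1/640$, the bound $T_f$ is about $1.3\times10^9$. It establishes uniformity over $\Omega$, but it is not a practical design estimate.

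By Theorem 5, the optimal worst-case time over bounded feedbacks is $\pi/4$. No control steers $(1,i,0)^T/\sqrt2$ to the target faster than that. By Proposition 6, a continuous feedback with domain $\Omega$ and unique forward solutions needs at least $\pi/2$ in the worst case.

Finally, take the initial state $(0,i\epsilon,\sqrt{1-\epsilon^2})^T$ with small $\epsilon>0$. Under (3) it has a solution that never reaches the target. Under the feedbacks of Theorem 5, its settling time can be made arbitrarily close to $\arcsin\epsilon$.

## 6 Conclusion

Every level of an ordered ladder can be stabilized in fixed time by a continuous feedback of arbitrarily small amplitude, on a maximal domain. With discontinuous feedback and Carathéodory solutions, every network with $\Delta>0$ can be stabilized globally in fixed time, and the optimal worst-case time is $\pi/(2\Delta)$.

The feedback of Theorem 5 comes from a selection argument and is not explicit. We do not know whether continuous feedback can approach the lower bound $\pi/\Delta$. We also leave open whether, for $n\ge3$, a continuous fixed-time design exists in which all fields vanish at the target.

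## Appendix

**Lemma A.1.** *Under (O), the matrices $G^\pm_\gamma$ satisfy (6) and (7). The solution of $M^*Q+QM=-I$ satisfies $0\le Q\le\frac L2I$.*

**Proof.** The matrix $G=G^+_\gamma$ is the unique solution of

$$(M^*-\gamma I)G+G(M-\gamma I)=-2BB^* .$$

For $G^-_\gamma$, exchange $M$ and $M^*$. Taking quadratic forms gives (7). Since $M+M^*=-2BB^*$, we have $G^\pm_0=I$.

For the derivative bound, write $BB^*$ as a sum over the columns $b$ of $B$. It suffices to treat

$$\Gamma(\gamma)=\int_0^\infty e^{-2\gamma t}e^{Ft}bb^Te^{F^Tt}\,dt,$$

where $F$ is a real matrix of size $2(n-1)$ whose eigenvalues $-\nu_k$ satisfy $\operatorname{Re}\nu_k\ge\nu$. Clearly $-\Gamma'\ge0$. By continuity, we may assume that the $\nu_k$ are distinct and that $(F,b)$ is controllable.

In an eigenbasis of $F$, the matrix $\Gamma$ has entries $\beta_k\bar\beta_l/(\nu_k+\bar\nu_l+2\gamma)$, where $\beta_k\ne0$ are the coordinates of $b$. Cauchy's determinant formula shows that $\det\Gamma$ is a nonzero constant times $\prod_{k,l}(\nu_k+\bar\nu_l+2\gamma)^{-1}$. Hence

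$$\operatorname{tr}\big(-\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}\big)=\sum_{k,l}\frac2{\nu_k+\bar\nu_l+2\gamma}\le\frac N{\nu+\gamma}.$$

A positive semidefinite matrix is bounded by its trace, so $-\Gamma'\le\frac N{\nu+\gamma}\Gamma$. Integrating the resulting inequality for $G$ gives $gI\le G\le I$. Since $1-g\le L\gamma$, this completes (6).

Finally, integration by parts gives

$$G^+_\gamma=I-2\gamma\int_0^\infty e^{-2\gamma t}e^{M^*t}e^{Mt}\,dt .$$

Thus $0\le2Q=-\partial_\gamma G^+_\gamma|_{\gamma=0}\le LI$. ∎

**Lemma A.2** (a special case of Sussmann's theorem [19]). *Consider an analytic system $\dot x=f_0(x)+\sum_ju_jf_j(x)$ with $|u_j|\le K$, $K>0$, and $f_0(x_0)=0$. Suppose that the Lie algebra generated by $f_0,\dots,f_r$ spans the tangent space at $x_0$. Suppose also that every bracket containing $f_0$ an odd number of times, and each other $f_j$ an even number of times, vanishes at $x_0$. Then for every $t>0$, the set reachable from $x_0$ in time at most $t$ is a neighbourhood of $x_0$.*
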